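\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\cP}{\mathscr{P}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cT}{\mathscr{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Confidence Balls and Multistage Point Estimation at the Local
Minimax Sample Size in Every Convex Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation, with prescribed precision and confidence, of an
affine parameter of a convex family of distributions. The parameter may take
values in any separable normed space. Consider an oracle who is given a ball
that contains the parameter and whose radius is $K$ times the precision. We
construct one sampling plan, guaranteed on the whole family, whose expected
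sample size at every distribution is at most $1+O(\ln K/K)$ times the minimax
sample size of the oracle. The implied constant is absolute, and there is no
regularity, dimension or large-sample condition. The error probability is that
of the oracle for real parameters, and at most $1+1/K$ times as large in
general. Relative and mixed precision add an iterated logarithm, which cannot
be removed in general. We also give fixed-sample confidence balls with the same
optimality and, for real parameters of dominated families, a formula for the
oracle's sample size up to absolute constants.
\end{abstract}

\section{Introduction}

The number of observations needed to estimate a parameter to a given precision
usually depends on the parameter itself. For the mean $\mu$ of a variable in
$[0,1]$ and absolute precision $\vep$, it is of order $\vep^{-1}$ near $\mu=0$
and can be of order $\vep^{-2}$ near $\mu=1/2$. Chen \cite{Chen} captures this
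dependence in an explicit confidence interval, obtained by inverting a margin
of error that is concave in $\mu$. He then turns confidence intervals for an
arbitrary parameter into multistage plans with guaranteed absolute, relative or
mixed precision; see also \cite{ChenF}. This raises a general question. How
many observations does a guaranteed plan lose by not knowing in advance where
the parameter lies?

Sharp answers are known for particular problems, and most are asymptotic. The
rule of Chow and Robbins \cite{CR} for a mean has the ideal sample size and the
nominal coverage in the limit. Asparouhov \cite{Asp} constructs asymptotically
optimal plans for a Bernoulli parameter. Recent fixed-sample intervals have the
optimal limiting width for bounded means \cite{Ming,MR}, and for three families
of distributions as the confidence tends to one \cite{DBJ}. The plan of Dagum,
Karp, Luby and Ross \cite{DKLR} for a bounded mean is non-asymptotic and
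optimal up to a constant factor.

General results exist for convex models, but they lose constant factors and
concern special losses. For a real affine parameter, Donoho and Liu \cite{DL}
and Juditsky and Nemirovski \cite{JN} determine the worst-case accuracy of a
fixed sample. Sequential tests of convex hypotheses are treated in \cite{JNs}.
Neykov \cite{Ney} and Shrotriya and Neykov \cite{SN} give estimators whose risk
adapts to the local entropy at the true point, for Gaussian means in the
Euclidean norm and for bounded densities in $L_2$.

We answer the question for all convex models, affine parameters and norms at
once: the loss is a vanishing fraction of the sample. Prior knowledge of the
parameter to within $K$ times the required absolute precision saves at most a
fraction $O(\ln K/K)$ of the observations (Theorem \ref{main}). This covers
means of bounded vectors, means under moment bounds, mixing weights, and
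densities in convex classes observed directly or through a known channel,
whether or not their minimax rates are known. Theorem \ref{ball} is the
counterpart for a fixed sample, and Theorem \ref{star} treats non-convex
models. Theorem \ref{formula} evaluates the optimal expected sample size for a
real parameter. It involves three distributions, where the fixed-sample theory
involves two.

The role that concavity plays in \cite{Chen} is played here by a simulation. We
dilute the data with artificial observations from a known distribution, and so
convert any precise local plan into a coarse but much cheaper plan for a larger
ball. Several of our other tools are borrowed. Shrinking balls go back to
Le Cam \cite{LC}, and \cite{Ney,SN} combine them with convexity through the
monotonicity of local entropy. Mixing with a known distribution is a standard
reduction in distribution testing \cite{Gol}. The majority vote in Lemma
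\ref{halve} is that of Nemirovsky and Yudin \cite{NY}, the time sharing in
Section 3 follows Levin \cite{Lev}, and the saddle-point argument in Section 4
is modelled on \cite{JN}.

\section{Confidence Balls}

Let $\cP$ be a convex set of distributions on a standard Borel space, and let
$V$ be a separable normed space. Let $\theta:\cP\to V$ be affine, so that
$\theta((1-q)P+qQ)=(1-q)\theta(P)+q\theta(Q)$. We assume that the diameter $D$
of $\theta(\cP)$ is positive and finite; Section 3 shows that finiteness is
necessary. Put
\[
\cP(t,R)=\{Q\in\cP:\ \|\theta(Q)-t\|\le R\}.
\]
The observations $X_1,X_2,\dots$ are i.i.d.\ with an unknown law $P\in\cP$.
Throughout, $0<\delta\le1/3$ and $K\ge80$. The letter $C$ denotes absolute
constants, which may differ from line to line.

A \emph{plan} consists of a stopping time $N\in\{0,1,\dots,\infty\}$ and an
estimator $\wh\theta$ computed from the first $N$ observations. Both may use
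auxiliary randomization. A \emph{tolerance} is a function $h:V\to[0,\infty)$,
possibly constant. The plan \emph{errs} at $Q$ if $N<\infty$ and
$\|\wh\theta-\theta(Q)\|>h(\theta(Q))$. It is \emph{valid} for $h$ on
$\cA\subseteq\cP$ if it errs with probability at most $\delta$ under every
$Q\in\cA$. Its \emph{cost} on $\cA$ is $\sup_{Q\in\cA}\E_QN$.

The local minimax radius $\rho_m(P)$ is the infimum of the $\vep>0$ such that
some estimator based on $m$ observations is valid for tolerance $\vep$ on
$\cP(\theta(P),K\vep)$. This estimator may depend on $P$, and nothing is
required of it outside that set.

\begin{theorem}\label{ball}
Let $m\ge1$ be an integer and let $\tau>0$. From a sample of fixed size at most
\[
\Big(1+C\,\frac{\ln K}{K}\Big)m+\ln\frac{2K}{\delta}
\]
one can compute a centre $\wh\theta$ and a radius $\wh\rho$ such that, for every
$P\in\cP$,
\[
\Pr\nolimits_P\big\{\|\wh\theta-\theta(P)\|\le\wh\rho\le\rho_m(P)+\tau\big\}
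\ge1-\Big(1+\frac1K\Big)\delta .
\]
\end{theorem}

The number $\tau$ only allows for infima that are not attained. The theorem
does not conflict with the impossibility of adapting confidence sets to
smoothness \cite{Low}, because $\rho_m(P)$ takes account of every member of the
model whose parameter is near $\theta(P)$. The proof rests on two lemmas.

\begin{lemma}\label{dilute}
Let $P\in\cP$ and $0<q\le1$. Suppose that a plan is valid for a constant
tolerance $\vep$ on $\cP(\theta(P),R)$ and has cost $c<\infty$ there. Then some
plan is valid for tolerance $\vep/q$ on $\cP(\theta(P),R/q)$ and has cost at
most $qc$ there. If the first plan has fixed size $m$, the size of the second
is binomial with parameters $(m,q)$ and is drawn before sampling.
\end{lemma}

\begin{pf}
Let the observations have law $Q\in\cP(\theta(P),R/q)$. Draw independent
Bernoulli variables $\xi_i$ with mean $q$. Let $Y_i$ be the next unused
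observation if $\xi_i=1$, and an artificial draw from $P$ otherwise. The $Y_i$
are i.i.d.\ with law $Q_q=(1-q)P+qQ$, which belongs to $\cP(\theta(P),R)$.
Apply the given plan to them. If it stops at time $N$ with estimate $Z$, report
$\wh\theta=\theta(P)+(Z-\theta(P))/q$. Then
\[
\wh\theta-\theta(Q)=\frac{Z-\theta(Q_q)}{q},
\]
which proves validity. The number of real observations used is
$\sum_{i\le N}\xi_i$. Since $\{N\ge i\}$ is independent of $\xi_i$, its mean is
$q\,\E_{Q_q}N\le qc$.
\end{pf}

Fix a countable dense set $\cT\subseteq V$ that contains a point
$t_0\in\theta(\cP)$, and put $R_k=2^{-k}D$. A \emph{state} is a pair $(t,k)$
with $t\in\cT$ and $k\in\{0,1,\dots\}$. Write $\cA_{t,k}=\cP(t,R_k)$, and call
the state \emph{correct} if the true law belongs to $\cA_{t,k}$. The state
$(t_0,0)$ is always correct. There are only countably many states, so we may
choose a plan for each without any problem of measurability. For
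$0<\beta\le1$ put
\[
r(\beta)=\lceil19\ln(4/\beta)\rceil\le20\ln(4/\beta).
\]

\begin{lemma}\label{halve}
Suppose that a plan of finite cost on $\cA_{t,k}$ is valid there for tolerance
$R_k/8$. From $r(\beta)$ independent runs of it one can compute $t'\in\cT$ such
that, if $(t,k)$ is correct, then $(t',k+1)$ is correct with probability at
least $1-\beta\delta$.
\end{lemma}

\begin{pf}
Write $r=r(\beta)$. Let $t'$ be the first point in an enumeration of $\cT$ that
lies within $R_k/4$ of more than half of the $r$ estimates. Put $t'=t$ if there
is none. Suppose that more than half of the estimates lie within $R_k/8$ of
$\theta(P)$. Then such a point exists, and the two majorities intersect, so
$\|t'-\theta(P)\|\le3R_k/8<R_{k+1}$. By Chernoff's bound, the supposition fails
with probability at most
\[
(4\delta(1-\delta))^{r/2}\le4\delta\,(8/9)^{r/2-1}\le\beta\delta,
\]
because $r\ge2+17\ln(4/\beta)$ and $17\ln(9/8)>2$.
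\end{pf}

We call this passage from $(t,k)$ to $(t',k+1)$ a \emph{step} of level $\beta$.
Every step uses fresh observations.

\paragraph*{Proof of Theorem \ref{ball}.}
For each state, let $\lambda^*_{t,k}$ be the infimum of the $\lambda>0$ such
that some plan whose size is Poisson with mean $\lambda$, drawn before
sampling, is valid for tolerance $R_k/8$ on $\cA_{t,k}$. If it is finite, fix
such a plan with mean $\lambda_{t,k}\le\lambda^*_{t,k}+2^{-k}m/K$. Let
$b=1680\,m\ln K/K$.

Start at $(t_0,0)$ and take steps with these plans, at the levels
$\beta_{t,k}=\lambda_{t,k}/(2Km)$. Halt if $R_k\le K\tau/4$, if
$\lambda^*_{t,k}=\infty$, or if the next step would violate one of the
constraints
\begin{equation}\label{budget}
\sum\lambda_{t,k}\le m,\qquad\sum\lambda_{t,k}\,r(\beta_{t,k})\le b,
\end{equation}
where the sums run over the steps taken. At the last state $(t,k)$, let
$\rho^*$ be the infimum of the constant tolerances for which an estimator based
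on $m$ observations is valid on $\cA_{t,k}$. Put $\wh\rho=\rho^*+\tau/2$, and
obtain $\wh\theta$ by applying an estimator valid for $\wh\rho$ to $m$ fresh
observations.

The levels of the steps taken sum to at most $1/(2K)$. By Lemma \ref{halve},
all states visited are correct except with probability $\delta/(2K)$. Given a
correct last state, $\|\wh\theta-\theta(P)\|\le\wh\rho$ except with probability
$\delta$.

Next we show that $\wh\rho\le\rho_m(P)+\tau$ when all states are correct. Put
$\vep=\rho_m(P)+\tau/2$. By Lemma \ref{dilute}, the condition defining
$\rho_m(P)$ holds at every number larger than $\rho_m(P)$. Hence an estimator
based on $m$ observations is valid for $\vep$ on $\cP(\theta(P),K\vep)$.
Consider a correct state with $R_k>K\vep/2$, and apply Lemma \ref{dilute} with
$q=8\vep/R_k<1/5$. The resulting plan is valid for $R_k/8$ on
\[
\cP(\theta(P),KR_k/8)\supseteq\cP(\theta(P),2R_k)\supseteq\cA_{t,k}.
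\]
Its binomial size can be realized as the number of nonzero terms among $m$
independent Poisson variables with mean $-\ln(1-q)\le5q/4$. It is then at most
their sum, and so $\lambda^*_{t,k}\le10m\vep/R_k$. Thus
\[
\frac{\lambda_{t,k}}m\le\frac{10\vep}{R_k}+\frac{2^{-k}}K .
\]
Over the $k$ with $R_k>K\vep/2$, the numbers $10\vep/R_k$ in decreasing order
are bounded by $20\cdot2^{-j}/K$, $j=0,1,\dots$. These $k$ therefore contribute
at most $42m/K<m$ to the first sum in (\ref{budget}). The function
$g(x)=x\ln(8K/x)$ is increasing and subadditive on $(0,1]$, so they contribute
at most
\[
20m\sum_{j\ge0}\Big[g\Big(\frac{20}{2^jK}\Big)+g\Big(\frac1{2^jK}\Big)\Big]
=\frac{20m}{K}\big[40\ln(0.8K^2)+2\ln(16K^2)\big]\le b
\]
to the second sum. Also $K\vep/2\ge K\tau/4$. Hence the walk does not halt
until $R_k\le K\vep/2$. At its last state
$\cA_{t,k}\subseteq\cP(\theta(P),K\vep)$, so $\rho^*\le\vep$, as required.

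Finally, realize the Poisson sample sizes as the counts of a unit-rate Poisson
process on consecutive intervals. By (\ref{budget}), their total is at most a
Poisson variable $\Pi$ with mean $b$. Since $\E e^{\Pi}\le e^{2b}$, we have
$\Pr\{\Pi>2b+\ln(2K/\delta)\}\le\delta/(2K)$. If the walk asks for more than
$2b+\ln(2K/\delta)$ observations, stop and report an arbitrary ball. The sample
size is now as stated, and the three failure probabilities sum to
$(1+1/K)\delta$. \hfill$\Box$

\section{Multistage Point Estimation}

We now prescribe the precision and let the sample size be random. The absolute,
relative and mixed criteria of \cite{Chen} all correspond to tolerances
\[
h(t)=\max(\vep_a,\ \vep_r\|t\|),
\]
where $\vep_a,\vep_r\ge0$ are not both zero. The neighbourhood given to the
oracle is
\[
W(P)=\cP\big(\theta(P),\,K\,h(\theta(P))\big).
\]
Let $n(P)$ be the infimum of the costs on $W(P)$ of all plans valid for $h$ on
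$W(P)$; if this infimum is less than $1$, put $n(P)=1$. The oracle may use any
sequential, randomized plan, and need not be valid outside $W(P)$. In
particular, whenever $n(P)>1$, every plan valid on $\cP$ has cost at least
$n(P)$ on $W(P)$. Our main result says that one plan nearly attains all these
lower bounds simultaneously.

\begin{theorem}\label{main}
Suppose that $K\vep_r\le1$. There is a plan that errs with probability at most
$(1+1/K)\delta$ under every $P\in\cP$, and that satisfies
\[
\E_PN\le\big(1+C\eta(P)\big)\,n(P),\qquad
\eta(P)=\frac{\ln K}{K}+\vep_r\ln\ln\Big(16+\frac{D}{h(\theta(P))}\Big),
\]
for every $P$ with $h(\theta(P))>0$. If $V=\mathbb{R}$, the error probability
can be taken to be at most $\delta$.
\end{theorem}

For absolute precision, $\vep_r=0$ and $\eta(P)=\ln K/K$. The supremum over $P$
then shows that the whole problem costs at most $1+C\ln K/K$ times as much as
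its hardest ball of radius $K\vep_a$, with the stated allowance in $\delta$.

The proof has a difficulty that was absent from Section 2. After a single wrong
step, the plan attached to the current state may be arbitrarily expensive, and
it may never stop. A small probability of wrong steps therefore gives no bound
on $\E_PN$. We run infinitely many walks against each other, and make each walk
pay in advance a fraction $1/K$ of the cost of the plan that it recommends.

Call a state \emph{terminal} if $R_k\le Kh(t)/4$. To a non-terminal state
attach the weight
\[
w_{t,k}=\Big(\frac{h(t)}{R_k}-\vep_r\Big)_++\frac{\vep_r}{(k+1)^2}\in(0,1].
\]
In the lemmas below, $P$ is the true law, $\vep=h(\theta(P))$ and
$\eta=\eta(P)$.

\begin{lemma}\label{geom}
Let $(t,k)$ be correct. If it is terminal, then $\cA_{t,k}\subseteq W(P)$. If it
is not terminal, then
\[
R_k>\frac{K\vep}5,\qquad w_{t,k}\le\frac{\vep}{R_k}+\frac{\vep_r}{(k+1)^2},
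\]
and, when $\vep>0$,
\[
\ln\frac4{w_{t,k}}\le\ln\frac{16R_k}{\vep}
+2\ln(k+1)\,\mathbf{1}\{4\vep_rR_k>\vep\}.
\]
\end{lemma}

\begin{pf}
We have $|h(t)-\vep|\le\vep_rR_k\le R_k/K$. In a terminal state this gives
$R_k\le(K\vep+R_k)/4$. Hence $2R_k\le K\vep$, and the inclusion follows. In a
non-terminal state it gives $R_k>(K\vep-R_k)/4$, which is the first inequality.
It also gives
\[
\frac{\vep}{R_k}-2\vep_r\le\frac{h(t)}{R_k}-\vep_r\le\frac{\vep}{R_k}.
\]
The upper bound on $w_{t,k}$ follows. If $4\vep_rR_k\le\vep$, the first term of
$w_{t,k}$ is at least $\vep/(2R_k)$. Otherwise the second term is at least
$\vep/(4R_k(k+1)^2)$.
\end{pf}

We attach plans to states as follows.
\begin{itemize}
\item For a non-terminal state, let $c_{t,k}$ be the infimum of the costs on
$\cA_{t,k}$ of plans valid there for $R_k/8$. If it is finite, fix such a plan
with cost at most $c_{t,k}+2^{-k}w_{t,k}/K$.
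\item For a terminal state, take the infimum of the costs on $\cA_{t,k}$ of
plans valid there for $h$. Let $M_{t,k}$ be $1+1/K$ times the larger of this
infimum and $1$. If it is finite, fix such a plan with cost at most $M_{t,k}$,
and call it the \emph{final plan} of the state.
\end{itemize}
For $i\ge1$ put $p_i=2^{-i}K^{-3}$. \emph{Pilot $i$} starts at $(t_0,0)$ and
takes a step of level $p_iw_{t,k}$ from each non-terminal state. On reaching a
terminal state, it draws and discards $\lfloor M_{t,k}/K\rfloor$ observations
and then finishes. If it reaches a state with no attached plan, it never
finishes. Let $T_i$ be the number of observations that it has used on
finishing, with $T_i=\infty$ if it does not finish. Let $G_i$ be the event that
every state it visits is correct.

\begin{lemma}\label{pilot}
We have $\Pr_P(G_i^c)\le p_i\delta$. If $\vep>0$ and $n(P)<\infty$, then
$\E_P[T_i;G_i]\le Ci\,\eta\,n(P)$.
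\end{lemma}

\begin{pf}
Let $J=\{k\ge0:R_k>K\vep/5\}$. By Lemmas \ref{halve} and \ref{geom}, the
probability of a step from a correct state to an incorrect one is at most
\[
p_i\delta\sum_{k\in J}\Big(\frac{\vep}{R_k}+\frac{\vep_r}{(k+1)^2}\Big)
\le\frac{12}{K}\,p_i\delta\le p_i\delta .
\]

Now let $\vep>0$ and $n(P)<\infty$. For $Q\in W(P)$ we have
$h(\theta(Q))\le\vep+\vep_rK\vep\le2\vep$. So a plan valid for $h$ on $W(P)$ is
also valid there for $2\vep$. At a correct non-terminal state, apply Lemma
\ref{dilute} to such a plan with $q=16\vep/R_k<80/K\le1$. The result is valid
for $R_k/8$ on $\cP(\theta(P),KR_k/16)\supseteq\cA_{t,k}$. Hence
\begin{equation}\label{cheap}
c_{t,k}\le\frac{16\vep}{R_k}\,n(P).
\end{equation}
The unknown $P$ serves only to bound the infimum $c_{t,k}$; the plan attached
to the state does not depend on it. Since $\ln(1/p_i)\le4i\ln K$, the step from
this state has conditional expected size at most
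\[
20\Big(\ln\frac4{w_{t,k}}+4i\ln K\Big)
\Big(\frac{16\vep}{R_k}\,n(P)+\frac{2^{-k}w_{t,k}}{K}\Big).
\]
We bound this uniformly over the correct $t$ and sum over $k\in J$. As
$w\ln(4/w)\le2$, the terms containing $2^{-k}$ contribute at most $Ci\ln K/K$.
For the others we use Lemma \ref{geom} and the geometric sums
\[
\sum_{k\in J}\frac{\vep}{R_k}\Big(\ln\frac{16R_k}{\vep}+4i\ln K\Big)
\le Ci\,\frac{\ln K}{K},\qquad
\sum_{k:\,4\vep_rR_k>\vep}\frac{\vep}{R_k}\le8\vep_r .
\]
Every $k\in J$ satisfies $k\le\log_2(D/\vep)$, so that
$\ln(k+1)\le C\ln\ln(16+D/\vep)$. The steps from correct states thus use at
most $Ci\eta\,n(P)$ observations in expectation.

The set $J$ is finite, so on $G_i$ the pilot almost surely reaches a terminal
state. There Lemma \ref{geom} gives
\begin{equation}\label{final}
M_{t,k}\le(1+1/K)\,n(P),
\end{equation}
and at most $2n(P)/K$ observations are discarded.
\end{pf}

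In a \emph{race}, all pilots run at once with independent randomizations. Each
new observation is handed to pilot $i$ with probability $2^{-i}$, independently
of everything else. The pilots then receive independent i.i.d.\ sequences, which
are also independent of the allocation. Let $S_i$ be the total number of
observations drawn when pilot $i$ finishes, imagining that the allocation goes
on for ever. The race ends at time $S=\min_iS_i$, if this is finite, and the
smallest minimizing $i$ is the \emph{winner}. Put $S^{(l)}=\min_{i\ne l}S_i$.
Then $S\le S^{(l)}$, and $S^{(l)}$ is independent of $G_l$.

\begin{lemma}\label{race}
If $\vep>0$ and $n(P)<\infty$, then $\E_PS^{(l)}\le C\eta\,n(P)$ for every $l$.
\end{lemma}

\begin{pf}
Given the runs of all the pilots, $S_i$ has mean $2^iT_i$. The events $G_i$ are
independent and $\Pr_P(G_i^c)\le1/8$. So there is almost surely a first
$i\ne l$ for which $G_i$ occurs. Splitting according to this index and using
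Lemma \ref{pilot}, we obtain
\[
\E_PS^{(l)}\le\sum_{i\ne l}2^i\,\E_P[T_i;G_i]\prod_{j<i,\ j\ne l}
\Pr\nolimits_P(G_j^c)
\le C\eta\,n(P)\sum_{i\ge1}i\,2^i\,8^{-(i-2)_+}.
\]
The last series converges.
\end{pf}

\paragraph*{Proof of Theorem \ref{main}.}
The plan consists of independent rounds. A round begins with a race. If the
race ends, let $(t,k)$ be the terminal state of the winner and put $M=M_{t,k}$.
Run the final plan of this state on fresh observations. If it stops within
$\lfloor2KM\rfloor$ observations, report its estimate. Otherwise abandon the
round and begin another.

Let $F$ be the event that the race ends and the winner has visited an incorrect
state. By Lemma \ref{pilot}, $\Pr_P(F)\le\sum_ip_i\delta=K^{-3}\delta$.
Condition on a race that ends outside $F$. Then $P\in\cA_{t,k}$, so the final
plan errs with probability at most $\delta$. By Markov's inequality it is
abandoned with probability at most $1/(2K)$. Hence a round reports a wrong
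estimate with probability at most $(1+K^{-3})\delta$, and is abandoned with
probability $a\le1/(2K)+K^{-3}$. The whole plan errs with probability at most
\[
\frac{(1+K^{-3})\delta}{1-a}\le\Big(1+\frac1K\Big)\delta .
\]
This argument applies to every $P\in\cP$.

For the sample size we may assume $\vep>0$ and $n(P)<\infty$. By Lemma
\ref{race}, the race uses at most $C\eta\,n(P)$ observations in expectation. By
(\ref{final}), the final plan contributes at most $(1+1/K)n(P)$ outside $F$. On
$F$ it uses at most $2KM$ observations. The winner has discarded
$\lfloor M/K\rfloor$ observations during the race, so $M\le K(S+1)$. Therefore
\begin{align*}
\E_P[2KM;F]&\le2K^2\sum_l\E_P\big[S^{(l)}+1;\,G_l^c\big]\\
&=2K^2\sum_l\Pr\nolimits_P(G_l^c)\,\big(\E_PS^{(l)}+1\big)
\le\frac2K\big(C\eta\,n(P)+1\big).
\end{align*}
Since $n(P)\ge1$ and $\eta\ge1/K$, the expected size of a round is at most
$(1+C\eta)n(P)$. Round $j$ takes place with probability $a^{j-1}$, and its size
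is independent of the earlier rounds. As $1/(1-a)\le1+1/K$, the bound on
$\E_PN$ follows.

Finally, let $V=\mathbb{R}$ and $\delta'=(1+1/K)\delta\le0.3375$. The
acceptable estimates form an interval. Hence the median of three independent
runs of the plan errs with probability at most
$3\delta'^2-2\delta'^3\le0.8\,\delta'$. Use this median with probability $5/K$,
and a single run otherwise. The error probability becomes at most
$(1-1/K)\delta'\le\delta$, and $\E_PN$ is multiplied by $1+10/K$.
\hfill$\Box$

\bigskip

Only mixtures of two members of the model were needed. This gives a version of
the theorem without convexity. Define $n^\circ(P)$ like $n(P)$, with $W(P)$
replaced by the set of mixtures $(1-q)P+qQ$, where $Q\in\cP$ and $0\le q\le1$,
whose parameter lies within $Kh(\theta(P))$ of $\theta(P)$.

\begin{theorem}\label{star}
Let $\cP$ be any set of distributions, and let $\theta$ be affine and bounded
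on its convex hull. Then Theorem \ref{main} holds with the bound
\[
\E_PN\le n(P)+C\eta(P)\,n^\circ(P).
\]
\end{theorem}

\begin{pf}
Convexity entered only in (\ref{cheap}), where the oracle's plan was applied to
the law $(1-q)P+qQ$. Thus (\ref{cheap}) holds with $n^\circ(P)$ in place of
$n(P)$. So do Lemmas \ref{pilot} and \ref{race}, because
$n(P)\le n^\circ(P)$. The bound (\ref{final}) is unchanged, and the rest of the
proof is the same.
\end{pf}

For example, if the parameters are $s$-sparse vectors or matrices of rank at
most $s$, then $n^\circ$ involves only sparsity or rank $2s$.

\medskip

Three remarks show that the restrictions in Theorem \ref{main} are needed.

(i) Convexity cannot simply be deleted. Take two distributions that are
arbitrarily close in total variation and whose parameters differ by more than
$K\vep_a$, with $\vep_r=0$. Then $n(P)=1$ for both, while the cost of any
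guaranteed plan is arbitrarily large.

(ii) In a convex model, $D$ is finite as soon as $n(P)<\infty$ for one $P$ with
$\vep=h(\theta(P))>0$. This is the phenomenon of Bahadur and Savage \cite{BS}.
Indeed, for small $q$, Lemma \ref{dilute} gives a plan of cost less than $1/3$
that is valid for $2\vep/q$ on $\cP(\theta(P),K\vep/q)$. With probability more
than $2/3\ge2\delta$ it takes no observation. So no parameter in that ball is
farther than $4\vep/q$ from $\theta(P)$, and by convexity the same holds in all
of $\cP$.

(iii) The iterated logarithm cannot be removed in general. Let the observations
be Bernoulli with mean $1/2+\theta$, and fix $\vep_a=0$, $\vep_r$, $K$ and
$\delta$. Hoeffding's inequality gives $n(P)=O(\theta^{-2})$. A plan with
relative precision also determines the sign of $\theta$. By Farrell's theorem
\cite{Far}, any sequential test of this sign whose error probability is bounded
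by a constant less than $1/2$ satisfies
$\limsup_{\theta\to0}\theta^2\,\E_\theta N/\ln\ln(1/|\theta|)>0$. In special
models the term is unnecessary, as for a mean in $[0,1]$ \cite{DKLR}.

\section{Explicit Formula}

We next evaluate the benchmark when $V=\mathbb{R}$. Let $\cA\subseteq\cP$ be
convex and dominated by a $\sigma$-finite measure $\nu$, and denote densities
by lower-case letters. Call $(Q_0,Q_1)$ a \emph{conflicting pair} if
\[
\theta(Q_0)+h(\theta(Q_0))<\theta(Q_1)-h(\theta(Q_1)).
\]
Since $h$ is convex, the conflicting pairs form a convex set. If $\cA$ contains
none, one constant estimate is acceptable for all its members and no sampling
is needed. Otherwise call $(P,Q_0,Q_1)\in\cA^3$ \emph{admissible} if
$(Q_0,Q_1)$ is conflicting, and put
\[
\gamma=\frac1{\ln(2/\delta)},\qquad
\Delta(\cA)=\inf_{\text{admissible}}
\Big\{1-\int p^{1-\gamma}(q_0q_1)^{\gamma/2}\,d\nu\Big\}.
\]
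This is a convex minimization problem.

\begin{theorem}\label{formula}
Let $\delta\le1/10$, and suppose that $\cA$ contains a conflicting pair. The
infimum $n^*(\cA)$ of the costs on $\cA$ of plans valid for $h$ on $\cA$
satisfies
\[
\frac1{50\,\Delta(\cA)}\le n^*(\cA)\le\frac3{\Delta(\cA)} .
\]
\end{theorem}

The plan that attains the upper bound comes from the following lemma. Write
$\Delta=\Delta(\cA)$ and $\Gamma(x)=x_1^{1-\gamma}(x_2x_3)^{\gamma/2}$ for
$x\in[0,\infty)^3$.

\begin{lemma}\label{saddle}
Let $0<\Delta'<\Delta$. There are measurable functions $f,g_0,g_1$, bounded
away from zero and infinity, such that $\Gamma(f,g_0,g_1)\ge1$ almost
everywhere and, for every admissible triple,
\[
(\E_Pf)^{1-\gamma}\le1-\Delta',\qquad\E_{Q_0}g_0\cdot\E_{Q_1}g_1\le1 .
\]
\end{lemma}

\begin{pf}
The function $\Gamma$ is concave, continuous and homogeneous of degree one. Put
$s(x)=x_1+x_2+x_3$. By uniform continuity and homogeneity, there is
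$\kappa\in(0,1)$ such that $y=x+\kappa s(x)(1,1,1)$ always satisfies
$\Gamma(y)\le\Gamma(x)+(\Delta-\Delta')s(x)/3$.

Let $\mathscr{U}$ be the set of $u=(f,g_0,g_1)\in L^\infty(\nu)^3$ with entries
in $[\kappa/2,2/\kappa]$ and $\Gamma(u)\ge1$ almost everywhere. It is bounded
and is defined by countably many pointwise linear inequalities. Hence it is
convex and weak$^*$ compact. Consider
\[
\Psi(u;P,Q_0,Q_1)=(1-\gamma)\E_Pf+\frac\gamma2\E_{Q_0}g_0
+\frac\gamma2\E_{Q_1}g_1 .
\]
Given an admissible triple, put $x=(p,q_0,q_1)$ and $u_j=\Gamma(y)/y_j$, with
$u_j=1$ where $s(x)=0$. Both $y_j$ and $\Gamma(y)$ lie between $\kappa s(x)$
and $2s(x)$, and $\Gamma(u)=1$. Thus $u\in\mathscr{U}$. Since $x_j\le y_j$,
\[
\Psi\le\int\Gamma(y)\,d\nu\le(1-\Delta)+(\Delta-\Delta')=1-\Delta' .
\]
Now $\Psi$ is affine and weak$^*$ continuous in $u$, and affine and
$L^1$-continuous in the triple. Both sets are convex and $\mathscr{U}$ is
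compact, so the minimum and supremum can be interchanged by Sion's minimax
theorem \cite{Sion}. Hence one $u\in\mathscr{U}$ has $\Psi\le1-\Delta'$ for all
admissible triples.

Let $B$ be the supremum of $\E_{Q_0}g_0\cdot\E_{Q_1}g_1$ over conflicting pairs
in $\cA$. The weighted inequality of arithmetic and geometric means gives
$(\E_Pf)^{1-\gamma}B^{\gamma/2}\le1-\Delta'$ for every $P\in\cA$. Replace $g_0$
by $g_0/B$ and $f$ by $fB^{\gamma/(2-2\gamma)}$. This leaves $\Gamma(u)$
unchanged and gives both inequalities.
\end{pf}

\paragraph*{Proof of Theorem \ref{formula}.}
For the upper bound, assume $\Delta>0$ and take the functions of Lemma
\ref{saddle}. Put $Z_{i,n}=\prod_{j\le n}g_i(X_j)$, and let $N$ be the first $n$
with $Z_{0,n}Z_{1,n}\ge(2/\delta)^2$. On $\{N>n\}$ we have
$(Z_{0,n}Z_{1,n})^{\gamma/2}<e$, and so $\prod_{j\le n}f(X_j)^{1-\gamma}>1/e$.
Markov's inequality gives
$\Pr_P\{N>n\}\le\exp((1-n\Delta')/(1-\gamma))$ for $P\in\cA$. Therefore
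\[
\E_PN\le\sum_{n\ge0}\min(1,e^{1-n\Delta'})\le1+\frac2{\Delta'}
\le\frac3{\Delta'} .
\]
At time $N$ form the set
\[
\mathscr{C}=\Big\{Q\in\cA:\ Z_{i,N}<\frac2\delta\,(\E_Qg_i)^N
\text{ for }i=0,1\Big\}.
\]
Under $Q$, each $Z_{i,n}/(\E_Qg_i)^n$ is a positive martingale with mean one.
By the maximal inequality, $Q\notin\mathscr{C}$ with probability at most
$\delta$. A conflicting pair in $\mathscr{C}$ would give
$Z_{0,N}Z_{1,N}<(2/\delta)^2$, so there is none. Hence
\[
\wh\theta=\sup_{Q\in\mathscr{C}}\big[\theta(Q)-h(\theta(Q))\big]
\]
lies within $h(\theta(Q))$ of $\theta(Q)$ for every $Q\in\mathscr{C}$. Put
$\wh\theta=0$ if $\mathscr{C}$ is empty. For each value of $N$, the supremum is
lower semicontinuous in $(Z_{0,N},Z_{1,N})$, so $\wh\theta$ is measurable. The
plan is valid, and we let $\Delta'$ increase to $\Delta$.

For the lower bound, take a valid plan of finite cost and an admissible triple.
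Put $d=1-\int\Gamma(p,q_0,q_1)\,d\nu$. Under $P$, the process
\[
U_n=\prod_{j\le n}\frac{\sqrt{q_0(X_j)q_1(X_j)}}{p(X_j)}
\]
is a nonnegative supermartingale. The process $Y_n=U_n^\gamma$ has conditional
mean $(1-d)Y_n$ at time $n+1$, given the past. Let $\sigma$ be the smaller of
$N$ and the first $n$ with $Y_n\ge5$. Then
\begin{equation}\label{drift}
1-\E_PY_\sigma=d\sum_{n\ge0}\E_P[Y_n;\sigma>n]\le5d\,\E_PN,
\end{equation}
where the telescoping series converges absolutely because $\E_PN<\infty$.

We bound $\E_PY_\sigma$ in two parts. First,
$\E_P[Y_\sigma;Y_\sigma\ge5]\le5^{1-1/\gamma}\,\E_PU_\sigma\le5^{1-1/\gamma}$.
Second, $\sigma=N$ on $\{Y_\sigma<5\}$. Let $B_i$ be the event that the plan
errs at $Q_i$. The pair is conflicting, so $B_0\cup B_1=\{N<\infty\}$. The
Cauchy--Schwarz inequality and a change of measure at time $N$ give
\[
\E_PU_N\le\sum_{i=0,1}\sqrt{\Pr\nolimits_{Q_0}(B_i)\Pr\nolimits_{Q_1}(B_i)}
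\le2\sqrt\delta .
\]
By Jensen's inequality,
$\E_PY_N\le(2\sqrt\delta)^\gamma=2^{3\gamma/2}e^{-1/2}$. Since
$1/\gamma\ge\ln20$, we conclude that $\E_PY_\sigma\le0.041+0.859=0.9$. Now
(\ref{drift}) gives $50d\,\E_PN\ge1$. Taking the infimum of $d$ over admissible
triples completes the proof. \hfill$\Box$

\bigskip

Let $H^2$ be the infimum of $1-\int\sqrt{q_0q_1}\,d\nu$ over conflicting pairs.
For absolute precision and small $H$, the optimal fixed sample size is of order
$\ln(2/\delta)/H^2$ \cite{DL,JN}. H\"older's inequality and the choice
$P=(Q_0+Q_1)/2$ give $\gamma H^2\le\Delta\le H^2$. Sequential sampling can thus
save at most a factor of order $\ln(2/\delta)$ in the worst case, and $\Delta$
says how much it does save.

Theorems \ref{main} and \ref{formula} together settle the problem of absolute
precision for a real affine parameter of a dominated convex model, up to
absolute constants. Take $K=80$ and $\delta\le1/10$. One plan, valid on the
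whole model, has $\E_PN\le C/\Delta(W(P))$ whenever $W(P)$ contains a
conflicting pair. No valid plan has cost less than $1/(50\Delta(W(P)))$ on
$W(P)$.

\section{Application to Bounded Random Vectors}

The plan of Theorem \ref{main} adapts to whatever is included in $\theta$.
Nuisance quantities such as second moments can be included with a small weight
in the norm. A limit theorem then suffices to bound $n(P)$, while the coverage
is guaranteed at every precision. We illustrate this with the normal
approximation, whose lack of a guarantee is the starting point of \cite{Chen}.
No bound on the error of that approximation is used.

\begin{theorem}\label{hilbert}
Let $X$ take values in the unit ball of a separable Hilbert space. For every
$\vep\le80^{-4}$ there is a plan with
$\Pr_P\{N<\infty,\ \|\wh\mu-\E_PX\|\le\vep\}\ge1-\delta$ for every law $P$ of
$X$. Moreover, for every $P$,
\[
\limsup_{\vep\to0}\vep^2\,\E_PN\le z(P)^2,\qquad
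z(P)=\inf\{x>0:\Pr\{\|G_P\|\ge x\}<\delta\},
\]
where $G_P$ is the centred Gaussian vector with the covariance of $P$.
\end{theorem}

\begin{pf}
Take $\theta(P)=(\E_PX,\ \E_P[X\otimes X],\ \E_P\|X\|^2)$, with the norm
\[
\|(a,A,c)\|=\max\big(\|a\|,\ \sqrt\vep\,\|A\|_{\mathrm{HS}},\
\sqrt\vep\,|c|\big),
\]
where HS denotes the Hilbert--Schmidt norm. Apply Theorem \ref{main} with
$\vep_a=\vep$, $\vep_r=0$, $K=\vep^{-1/4}$ and $\delta/(1+1/K)$ in place of
$\delta$. Chebyshev's inequality for the empirical moments gives $n(P)<\infty$,
so the plan stops and has the required coverage.

Fix $P$ and $x>z(P)$, and put $m=\lceil x^2/\vep^2\rceil$. Let $\vep\to0$ and
choose any $Q_\vep\in W(P)$. The three moments of $Q_\vep$ are within
$\vep^{1/4}$ of those of $P$. Hence the covariances converge entrywise in an
orthonormal basis, and their traces converge. The variance outside the first
$j$ coordinates therefore converges to that under $P$, which is small for large
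$j$. Together with Lindeberg's theorem in the first $j$ coordinates, this shows
that $\sqrt m\,(\overline X_m-\E_{Q_\vep}X)$ converges in law to $G_P$ under
$Q_\vep$. Thus
\[
\limsup_{\vep\to0}\Pr\nolimits_{Q_\vep}
\{\|\overline X_m-\E_{Q_\vep}X\|>\vep\}\le\Pr\{\|G_P\|\ge x\}<\delta .
\]
Each of the other two empirical moments has error greater than $\sqrt\vep$ with
probability at most $1/(m\vep)\to0$. Since $Q_\vep$ was arbitrary, the
empirical moments are valid on $W(P)$ for small $\vep$, and then $n(P)\le m$.
As $\ln K/K\to0$, Theorem \ref{main} gives $\limsup\vep^2\E_PN\le x^2$.
\end{pf}

Theorems \ref{ball}--\ref{star} concern sample size, not computation. Their
plans are assembled from nearly optimal plans for balls, which may be hard to
find, and our constants are large. We do not know whether $\ln K/K$ is the best
possible order of the loss.

\end{document}
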